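\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathbf{q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Existence and consensus: short proofs for opinion dynamics with quantized behaviours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the model of Ceragioli and Frasca in which each individual is attracted by the rounded opinions of its neighbours. We give short, self-contained proofs of their existence and consensus theorems, for both Carath\'eodory and Krasovskii solutions. For arbitrary nonnegative weights, one decreasing iteration produces a Carath\'eodory solution on the whole half-line, with no analysis of the discontinuity surfaces. We then show that, if every individual has a neighbour, a solution either tends to an integer consensus or keeps one fixed quantization threshold between its extreme opinions forever. Consensus on complete and complete bipartite graphs with unit weights follows from this alternative and one differential inequality in each case. The second inequality extends to all complete multipartite graphs with unit weights.
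\end{abstract}

\section{Introduction}

Individuals often learn about each other's opinions only through a discrete set of behaviours. Ceragioli and Frasca~\cite{CF} model this situation by the system
\begin{equation}\label{eq:dynamics}
\dot x_i(t)=\sum_{j}a_{ij}\,[q(x_j(t))-x_i(t)],\qquad i=1,\dots,N,
\end{equation}
where $N\ge2$, $a_{ij}\ge0$, $a_{ii}=0$ and $q(s)=\lfloor s+\frac12\rfloor$. The right-hand side can jump whenever an opinion meets a \emph{threshold}, that is, a point of $\integer+\frac12$. Their principal theorems state that solutions nevertheless exist, are bounded and are complete \cite[Theorem~1]{CF}, and that they converge to consensus on complete and complete bipartite graphs with unit weights \cite[Theorems~6 and~8]{CF}. Much of the work in the proofs goes into deciding, case by case, what a solution does on the discontinuity set.

Our aim is to prove these theorems in full without those case distinctions. The \emph{first} simplification concerns existence. In~\cite{CF}, a point with $M$ coordinates at thresholds is handled by searching the $2^M$ adjacent sectors for one that a solution can enter, and the resulting local solutions are then continued. We obtain a global solution at once, because $q$ is nondecreasing and right-continuous.

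The \emph{second} simplification concerns consensus. An elementary alternative (Lemma~\ref{lem:alternative}) identifies the only possible limit before any estimate is made. On the complete graph, we then need neither the invariant manifolds nor the order preservation of \cite[Lemma~7]{CF}. On the complete bipartite graph, the derivative of a single product replaces the discussion of the possible positions of the extreme opinions. As a by-product, we obtain consensus on complete multipartite graphs with unit weights.

\paragraph{Relations with the literature.}
Theorems~\ref{thm:basic}, \ref{thm:set}, \ref{thm:complete} and~\ref{thm:bipartite} below are the four theorems of~\cite{CF}. We use none of the results of that paper, but we borrow three of its ideas: boundedness comes from the extreme quantization levels, differences of opinions satisfy~\eqref{eq:difference} on the complete graph, and opinions on the same side of a complete bipartite graph merge exponentially. The distance estimate (Theorem~\ref{thm:set}) already has a short proof in~\cite{CF}. We include that argument for completeness and claim no novelty for it.

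Later work on quantized behaviours includes the overview~\cite{CFchapter}, a study of limit cycles and Zeno solutions for binary actions~\cite{CCFP}, and an analysis of line graphs~\cite{CFP}. We know of no shorter proofs of the existence and consensus theorems, and of no earlier treatment of the multipartite case. Our numbering and comparisons refer to the arXiv version of~\cite{CF}; we have not compared the proofs with the full texts of its journal version or of~\cite{CCFP,CFchapter,CFP}.

Monotone iteration is a classical method for discontinuous equations~\cite{HL}, and much more general existence theorems for quasimonotone systems are known~\cite{BS}. We need only the simplest form of the method and prove it in full. Monotonicity and the invariance of a common action are also exploited in the discrete-time models of~\cite{Munif1,Munif2}. Finally, our product is an indefinite function of the kind used in Chetaev's instability theorem, and we conclude as in Barbalat's lemma; see~\cite{Khalil} for both.

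\paragraph{Outline of the paper.}
Section~\ref{sec:basic} defines solutions and proves their existence, boundedness and completeness. Section~\ref{sec:disturbance} records the distance estimate, which is not used later. Section~\ref{sec:consensus} proves the consensus results, and Section~\ref{sec:conclusion} closes with a summary.

\section{Basic properties of the dynamics}\label{sec:basic}

Put $A=(a_{ij})$, $d_i=\sum_ja_{ij}$, $D=\diag(d_i)$, $\Q(x)=(q(x_1),\dots,q(x_N))^\top$ and $\1=(1,\dots,1)^\top$. Then $A\1=D\1$, and~\eqref{eq:dynamics} becomes
\[
\dot x=f(x):=-Dx+A\Q(x).
\]
As the system is autonomous, we take the initial time to be $0$. A locally absolutely continuous function $x:[0,T)\to\real^N$ is a \emph{Carath\'eodory solution} if $\dot x=f(x)$ almost everywhere. It is a \emph{Krasovskii solution} if, almost everywhere,
\[
\dot x\in\K f(x):=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{f(y):\|y-x\|<\delta\}.
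\]
The second class contains the first, and ``solution'' without qualification means Krasovskii solution.

For $y$ near $x$, each $q(y_j)$ lies between the left limit $q(x_j-)$ and $q(x_j)$. Hence, at almost every time, a solution satisfies
\begin{equation}\label{eq:selection}
\dot x=-Dx+Av\quad\text{for some $v$ with}\quad q(x_j-)\le v_j\le q(x_j)\ \text{ for all }j.
\end{equation}
For Carath\'eodory solutions we take $v=\Q(x)$. The bounds on $v$ give $|v_j-x_j|\le\frac12$, as well as
\begin{align}
v_i&\ge v_j &&\text{whenever } x_i>x_j,\label{eq:monotone}\\
(x_j-\theta)(v_j-\theta)&\ge\tfrac12|x_j-\theta| &&\text{for every threshold }\theta.\label{eq:sign}
\end{align}

\begin{theorem}[Properties of solutions]\label{thm:basic}
For arbitrary nonnegative weights, system~\eqref{eq:dynamics} has the following properties.
\begin{itemize}
\item[(i)] (Existence) Every $x_0\in\real^N$ is the initial value of a Carath\'eodory solution, and hence of a Krasovskii solution, defined on $[0,\infty)$.
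\item[(ii)] (Boundedness) Every solution is bounded.
\item[(iii)] (Completeness) Every Carath\'eodory or Krasovskii solution extends to a solution of the same kind on $[0,\infty)$.
\end{itemize}
\end{theorem}

The following lemma gives boundedness and will also serve for consensus.

\begin{lemma}[Barriers]\label{lem:barrier}
Let $x$ be a solution and $h\in\integer$. If $\max_jx_j(s)<h+\frac12$, then
\begin{equation}\label{eq:barrier}
x_i(t)-h\le e^{-d_i(t-s)}\,(x_i(s)-h)
\end{equation}
for all $i$ and all $t\ge s$ in the domain of $x$. If $\min_jx_j(s)>h-\frac12$, the reverse inequalities hold.
\end{lemma}

\begin{proof}
While all opinions are below $h+\frac12$, all $v_j$ are at most $h$, so $\dot x_i\le d_i(h-x_i)$. Thus~\eqref{eq:barrier} holds up to and including the first time at which some opinion reaches $h+\frac12$. There is no such time, since~\eqref{eq:barrier} gives $x_i(t)\le\max\{h,x_i(s)\}<h+\frac12$. The second assertion is symmetric.
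\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
(i) Fix an integer $K\ge\|x_0\|_\infty$. For bounded measurable $u:[0,\infty)\to\real^N$, define
\[
(Fu)(t)=e^{-Dt}x_0+\int_0^te^{-D(t-s)}A\,\Q(u(s))\,\dd s .
\]
The map $F$ preserves the pointwise, componentwise order, because $q$ is nondecreasing and the matrices have nonnegative entries. For an integer $h$ we have $F(h\1)=h\1+e^{-Dt}(x_0-h\1)$. Therefore $F(K\1)\le K\1$ and $F(-K\1)\ge-K\1$, and the iterates $u^n=F^n(K\1)$ decrease pointwise to a function $x\ge-K\1$. Since $q$ is right-continuous, $\Q(u^n(s))\to\Q(x(s))$ for every $s$. Dominated convergence in $u^{n+1}=Fu^n$ yields $x=Fx$. So $x$ is locally absolutely continuous, $x(0)=x_0$, and $\dot x=-Dx+A\Q(x)$ almost everywhere.

(ii) Take an integer $K\ge\|x(0)\|_\infty$. Lemma~\ref{lem:barrier}, with $h=K$ and with $h=-K$, gives $\|x(t)\|_\infty\le K$.

(iii) By (ii) and~\eqref{eq:selection}, a solution on $[0,T)$ is Lipschitz. If $T<\infty$, it has a limit at $T$, and we append the solution that (i) provides from this limit.
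\end{proof}

From now on, solutions are defined on $[0,\infty)$. Along each of them $x$, $v$ and $\dot x$ are bounded. Relations involving $v$ or derivatives are understood almost everywhere.

\section{Quantization as a bounded disturbance}\label{sec:disturbance}

Let $L=D-A$. Suppose that the graph is \emph{weight-balanced}, meaning that $\1^\top L=0$, and \emph{weakly connected}, meaning that it is connected when the directions of its edges are ignored. Balance gives $y^\top Ly=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2$. Thus $\frac12(L+L^\top)$ is positive semidefinite, and by connectedness its kernel is $\real\1$. Let $\lambda_*$ be its least positive eigenvalue, and let $\|\cdot\|$ denote the Euclidean norm and its operator norm.

\begin{theorem}[Convergence to a set]\label{thm:set}
On a weight-balanced, weakly connected graph, every solution of~\eqref{eq:dynamics} satisfies
\[
\limsup_{t\to\infty}\,\dist(x(t),\real\1)\le\rho:=\frac{\|A\|\sqrt N}{2\lambda_*}.
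\]
\end{theorem}

\begin{proof}
We follow \cite[Theorem~4]{CF}. Let $y$ be the orthogonal projection of $x$ onto $\1^\perp$, so that $\|y\|=\dist(x,\real\1)$. Since $\dot x=-Ly+A(v-x)$ and $\|v-x\|\le\sqrt N/2$,
\[
\frac{\dd}{\dd t}\|y\|^2=2y^\top\dot x\le2\lambda_*(\rho\|y\|-\|y\|^2)\le\lambda_*(\rho^2-\|y\|^2).
\]
Hence $\|y(t)\|^2\le\rho^2+e^{-\lambda_*t}\|y(0)\|^2$.
\end{proof}

\section{Consensus on special graphs}\label{sec:consensus}

We say that a solution \emph{straddles} the threshold $\theta$ if
\[
\min_ix_i(t)\le\theta\le\max_ix_i(t)\qquad\text{for all }t\ge0 .
\]

\begin{lemma}[Alternative]\label{lem:alternative}
If all $d_i$ are positive, every solution converges to $h\1$ for some $h\in\integer$ or straddles a threshold.
\end{lemma}

\begin{proof}
By boundedness, there is a least integer $h$ such that $\max_ix_i<h+\frac12$ at some time. Put $\theta=h-\frac12$. By minimality, $\max_ix_i\ge\theta$ at all times. If $x$ does not straddle $\theta$, then $\min_ix_i>h-\frac12$ at some time. In that case the two parts of Lemma~\ref{lem:barrier} give $\limsup x_i\le h\le\liminf x_i$ for every $i$.
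\end{proof}

To prove consensus on such a graph, it is therefore enough to show that a solution straddling $\theta$ tends to $\theta\1$.

\subsection{Complete graph}

Here $a_{ij}=1$ for all $i\ne j$.

\begin{theorem}[Convergence, complete graph]\label{thm:complete}
On the complete graph with unit weights, every Krasovskii solution converges to $\alpha\1$, where $\alpha$ is an integer or a threshold. For a Carath\'eodory solution, $\alpha$ is an integer.
\end{theorem}

\begin{proof}
Subtract two components of~\eqref{eq:selection}. Since $\frac{\dd}{\dd t}|z|=\sgn(z)\dot z$ almost everywhere for absolutely continuous $z$, with $\sgn0=0$, we get
\begin{equation}\label{eq:difference}
\frac{\dd}{\dd t}|x_i-x_j|=-(N-1)|x_i-x_j|-\sgn(x_i-x_j)(v_i-v_j).
\end{equation}
By~\eqref{eq:monotone}, the right-hand side is at most $-(N-1)|x_i-x_j|$, so all differences tend to zero. A solution straddling $\theta$ therefore tends to $\theta\1$, and Lemma~\ref{lem:alternative} proves the first claim.

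For a Carath\'eodory solution, integrating~\eqref{eq:difference} gives
\[
\int_0^\infty|q(x_i(t))-q(x_j(t))|\,\dd t\le|x_i(0)-x_j(0)|.
\]
The integrands are integers, so they all vanish outside a set of finite measure. We can thus choose a time $s$ at which $\dot x(s)=f(x(s))$ and $\Q(x(s))=h\1$ for some $h\in\integer$. At that time all opinions lie in $[h-\frac12,h+\frac12)$, and those at the left endpoint have derivative $(N-1)/2>0$. Shortly afterwards all lie in $(h-\frac12,h+\frac12)$, and Lemma~\ref{lem:barrier} gives $x(t)\to h\1$.
\end{proof}

\subsection{Complete bipartite graph}

Let $\mathcal P=\{1,\dots,p\}$ and $\mathcal Q=\{p+1,\dots,N\}$, with $1\le p<N$. Here $a_{ij}=1$ if $i$ and $j$ lie in different parts, and $a_{ij}=0$ otherwise. The constants in the $O(\cdot)$ terms below may depend on the solution.

\begin{theorem}[Convergence, complete bipartite graph]\label{thm:bipartite}
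On a complete bipartite graph with unit weights, every Carath\'eodory or Krasovskii solution converges to $\alpha\1$, where $\alpha$ is an integer or a threshold.
\end{theorem}

\begin{proof}
Individuals $i,j$ in the same part have the same neighbours, so~\eqref{eq:selection} gives $\dot x_i-\dot x_j=-d_i(x_i-x_j)$, with $d_i\ge1$. Hence
\begin{equation}\label{eq:twins}
x_i-x_j=O(e^{-t})\qquad\text{for $i,j$ in the same part.}
\end{equation}
By Lemma~\ref{lem:alternative} we may assume that $x$ straddles a threshold $\theta$. Put $y=x_1-\theta$ and $z=x_N-\theta$. Whenever $y$ and $z$ have the same sign, straddling and~\eqref{eq:twins} force one of them to be $O(e^{-t})$. As both are bounded, $yz\le O(e^{-t})$ at all times. Moreover,
\[
\dot y=\sum_{j\in\mathcal Q}(v_j-\theta)-(N-p)y,\qquad
\dot z=\sum_{j\in\mathcal P}(v_j-\theta)-pz .
\]
Using~\eqref{eq:twins} and then~\eqref{eq:sign}, we find
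\begin{align*}
\frac{\dd}{\dd t}(yz)&=y\sum_{j\in\mathcal P}(v_j-\theta)+z\sum_{j\in\mathcal Q}(v_j-\theta)-Nyz\\
&\ge\sum_{j=1}^N(x_j-\theta)(v_j-\theta)-O(e^{-t})
\ \ge\ \frac12\|x-\theta\1\|_1-O(e^{-t}).
\end{align*}
Since $yz$ is bounded, $\|x-\theta\1\|_1$ is integrable on $[0,\infty)$. It is also Lipschitz, so it tends to zero.
\end{proof}

The next example explains why we differentiate a product.

\begin{example}[The spread can increase]
Take $p=5$, $N=6$ and $0<\varepsilon<\frac1{10}$. At the point with $x_1=\frac12-\varepsilon$, $x_2=\dots=x_5=\frac12+\varepsilon$ and $x_6=\frac35$, the spread $\max_ix_i-\min_ix_i$ has derivative $\dot x_6-\dot x_1=\frac12-\varepsilon>0$. This happens although a threshold separates the extreme opinions and each part is arbitrarily close to agreement. The upper bound $-1$ on this derivative, used in the arXiv version of~\cite{CF}, therefore needs a qualification when the threshold splits one of the parts. The proof above does not distinguish that case.
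\end{example}

\subsection{Complete multipartite graph}

The four theorems of~\cite{CF} are now proved. We add that the last argument adapts to $k\ge2$ nonempty parts $\mathcal P_1,\dots,\mathcal P_k$, again with $a_{ij}=1$ between different parts and $a_{ij}=0$ within a part.

\begin{proposition}[Convergence, complete multipartite graph]
The conclusion of Theorem~\ref{thm:bipartite} holds on every complete multipartite graph with unit weights and $k\ge2$ parts.
\end{proposition}

\begin{proof}
Relation~\eqref{eq:twins} still holds, and we may assume that $x$ straddles a threshold $\theta$. Choose $i_a\in\mathcal P_a$ and put
\[
n_a=|\mathcal P_a|,\qquad \delta_a=N-n_a,\qquad y_a=x_{i_a}-\theta,\qquad w_a=\sum_{j\in\mathcal P_a}(v_j-\theta),
\]
so that $\dot y_a=\sum_{b\ne a}w_b-\delta_ay_a$. In place of the product we use
$V=\frac1{2(k-1)}(\sum_ay_a)^2-\frac12\sum_ay_a^2$, whose derivative is
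\[
\dot V=\sum_a(y_aw_a+\delta_ay_a^2)-\frac1{k-1}\Big(\sum_ay_a\Big)\Big(\sum_a\delta_ay_a\Big).
\]
With $u_a=(N+\delta_a)y_a$, we have
\[
4N\Big(\sum_ay_a\Big)\Big(\sum_a\delta_ay_a\Big)\le\Big(\sum_au_a\Big)^2\le(k-1)\sum_au_a^2+O(e^{-t}).
\]
The first inequality is $4\xi\eta\le(\xi+\eta)^2$. For the second, suppose that $\sum_au_a\ge0$, the other case being symmetric. By straddling and~\eqref{eq:twins}, the smallest $u_a$ is at most $O(e^{-t})$, and we apply the Cauchy--Schwarz inequality to the other $k-1$ terms.

Now $(N+\delta_a)^2=4N\delta_a+n_a^2\le4N(\delta_a+n_a/4)$. Writing $s_j=|x_j-\theta|$ and using~\eqref{eq:twins} and~\eqref{eq:sign}, we obtain
\[
\dot V\ge\sum_a\Big(y_aw_a-\frac{n_a}4y_a^2\Big)-O(e^{-t})
\ge\sum_js_j\Big(|v_j-\theta|-\frac{s_j}4\Big)-O(e^{-t}).
\]
If $s_j>0$, then $|v_j-\theta|\ge\max\{\frac12,s_j-\frac12\}\ge\frac14(1+s_j)$. Thus $\dot V\ge\frac14\|x-\theta\1\|_1-O(e^{-t})$. Since $V$ is bounded, $x\to\theta\1$ as before.
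\end{proof}

\section{Conclusion}\label{sec:conclusion}

The existence and consensus theorems of Ceragioli and Frasca can be proved without describing the motion along the discontinuity surfaces. Existence rests on the monotonicity and right-continuity of the quantizer. On complete, complete bipartite and complete multipartite graphs with unit weights, consensus reduces to solutions that straddle a fixed threshold, and a differential inequality settles those. This reduction is valid whenever every individual has a neighbour, but we have not characterized the graphs on which all straddling solutions reach consensus.

\end{document}
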